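# The truncation order of a signature-based spatial regression with dependent curves

Claude

*Autonomous unpublished manuscript*

## Abstract

In a spatial autoregressive model with functional covariates, the signature truncation order can be chosen by penalized least squares. We ask which order this rule finds when the curves of neighboring sites are dependent. We identify its limit, which can be infinite. Overestimation is excluded in all models exactly when regressing a functional of one curve on another curve never raises its order.

We then classify the nondegenerate centered Gaussian pairs with this property, in any dimension and for an arbitrary cross-covariance. There are two families. In the first, the curves are dependent only through their endpoints. In the second, up to time reversal, the regression of each curve on the other is a constant matrix and the covariances are quadratic polynomials on $\{s\le t\}$. For curves of bounded variation, only the first family occurs.

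**Keywords:** Functional data, Gaussian process, Lancaster distribution, Signature, Spatial regression

## 1 Introduction

Linear combinations of signature coefficients play the role of polynomials for functional data, and the truncation order plays the role of the degree. For independent observations, Fermanian (2022) showed that a penalized least squares criterion estimates this order consistently.

Frévent (2023) brought signatures into spatial regression. Frévent and Dabo (2024) then introduced the multivariate model (MPenSSAR)
$$\mathbf Y=W\mathbf YR^*+\mathbf 1\mu^*+\mathbf S^{m^*}(X)\beta^*+\boldsymbol\varepsilon,$$
in which they select $m^*$ by combining Fermanian's penalty with the least squares criterion of Ma et al. (2020). Since $W\mathbf Y$ is correlated with $\boldsymbol\varepsilon$, least squares generally misses $R^*$ (Ord, 1975; Lee, 2002). Part of the neighbors' signal then remains in the residual, and the signature at each site is used to predict it. This raises the following question: **for which joint laws of the curves does a functional of order $m$ of one curve still have order at most $m$ after regression on another curve?**

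For random vectors and ordinary polynomials, this property characterizes the Lancaster distributions (Lancaster, 1958; Diaconis et al., 2008), and every Gaussian pair has it. On path space, the closest result is Theorem 5.14 of Abi Jaber et al. (2026). It computes the Ornstein–Uhlenbeck semigroup on the Brownian signature, which gives the property for Brownian motions correlated coordinate by coordinate. The Wiener chaos structure of the Brownian signature is also used by Chevyrev et al. (2026) and Horvath et al. (2026), and Cass and Ferrucci (2024) computed chaos expansions for more general Gaussian processes. To our knowledge, the pairs having the property have not been characterized.

We give this characterization for Gaussian curves. In contrast with the finite-dimensional case, the property is exceptional. Apart from dependence through the endpoints, it forces a finite-dimensional family of laws close to the Brownian example. For the usual stationary covariances, the selected order can tend to infinity in a correctly specified model of order 4.

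Section 2 defines the order of a functional. Section 3 describes the model and states the main results. Section 4 measures the overestimation in examples, and Section 5 is a discussion. The proofs are in the appendices.

## 2 Signature of a path and order of a functional

Let $\mathcal A$ be the space of absolutely continuous paths $x:[0,1]\to\mathbb R^d$ with $x(0)=0$, equipped with the total variation norm. We add the time coordinate $x^0(t)=t$ and set $P=d+1$.

**Definition 1.** For a word $w=(w_1,\dots,w_m)\in\{0,\dots,d\}^m$, let
$$S^w(x)=\int_{0<t_1<\dots<t_m<1}dx^{w_1}(t_1)\cdots dx^{w_m}(t_m).$$
We write $S(x)$ for the sequence of all these coefficients, and $S^m(x)$ for the row vector of the $s_P(m)=P+\dots+P^m$ coefficients of length at most $m$. The space $\mathcal V_m$ is spanned by the constants and the entries of $S^m$. Its subspace of functionals that are homogeneous of degree $k$ in $x$ is $\mathcal V_{m,k}$.

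Integrating out the time letters shows that $\mathcal V_{m,k}$ consists of the functionals
$$\sum_{a\in\{1,\dots,d\}^k}\int_{t_1<\dots<t_k}p_a(t_1,\dots,t_k)\,dx^{a_1}(t_1)\cdots dx^{a_k}(t_k),\qquad \deg p_a\le m-k. \tag{1}$$
Indeed, the words of length exactly $m$ produce multiples of the Bernstein basis of these polynomials. In particular, these words already span $\mathcal V_m$ (see Bourdon et al., 2026, for such linear relations).

By (1), the elements of $\mathcal V_m$ are continuous on $\mathcal A$, and $\mathcal V_m\mathcal V_{m'}\subset\mathcal V_{m+m'}$. The space $\mathcal V_m$ is stable under composition with a matrix and with the time reversal $\overleftarrow x(t)=x(1-t)-x(1)$.

**Definition 2.** Let $X$ be a continuous process with $X(0)=0$, and let $X^{[N]}$ be its linear interpolation on the grid of mesh $2^{-N}$. We call $X$ *admissible* if $F(X^{[N]})$ converges in $L^2$ for all $F\in\bigcup_m\mathcal V_m$. The limit is denoted by $F(X)$, and $\mathcal V_m(X)=\{F(X):F\in\mathcal V_m\}$. The *order* of a function of $X$ is the smallest $m\ge1$ such that it belongs to $\mathcal V_m(X)$, or $\infty$ if there is none.

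Continuous Gaussian processes of bounded variation are admissible. So is Brownian motion, for which the limits are Stratonovich integrals (Friz and Victoir, 2010).

**Definition 3.** A pair $(X,X')$ of admissible processes *preserves the order* if, for all $m\ge1$ and $F\in\mathcal V_m$,
$$\mathbb E[F(X')\mid X]\in\mathcal V_m(X)\quad\text{and}\quad\mathbb E[F(X)\mid X']\in\mathcal V_m(X').$$

**Definition 4.** A centered Gaussian process $X$ with Cameron–Martin space $\mathcal H$ is *nondegenerate* if $\mathcal H\cap\mathcal A$ is dense in $\mathcal A$. Its covariance is *polynomial of degree at most $D$* if the entries of $K(s,t)=\mathbb E[X(s)X(t)^\top]$ agree on $\{s\le t\}$ with polynomials of total degree at most $D$.

Brownian motion, its integral and fractional Brownian motion are nondegenerate. So is $U-U(0)$ for a continuous stationary scalar process $U$ with a positive continuous spectral density. In that case $\mathcal H$ contains $\psi-\psi(0)$ whenever the Fourier transform of $\psi$ is smooth and compactly supported.

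## 3 Order selection in the MPenSSAR model

### 3.1 The model

Consider a network of $\nu$ sites, with curves $X_1,\dots,X_\nu$ and responses $Y_1,\dots,Y_\nu\in\mathbb R^Q$, which form the rows of $\mathbf Y$. We assume
$$Y_i=(W\mathbf Y)_iR^*+f(X_i)+\varepsilon_i,\qquad R^*\in[-1,1]^{Q\times Q}. \tag{2}$$
The sample of size $n$ consists of $n/\nu$ independent copies of this network. It therefore follows the MPenSSAR model with a block diagonal weight matrix.

Fix a ridge radius $\alpha>0$. For an $\mathbb R^Q$-valued function $g$, let $\operatorname{ord}_\alpha(g)\le\infty$ be the smallest $m\ge1$ such that $g(X_1)=\mu+S^m(X_1)\beta$ almost surely, with Frobenius norm $\|\beta\|\le\alpha$. For large $\alpha$, this is the largest order of a component of $g$. The true order is $m^*=\operatorname{ord}_\alpha(f)$.

We make the following assumptions $(\mathrm H)$.

1. The curves are admissible and have a common law, which is Gaussian or uniformly bounded, and $\mathbb E\|S(X_1)\|_{\ell^2}^4<\infty$. Their dependence is arbitrary.
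2. The errors are i.i.d., centered and independent of the curves. They have a finite fourth moment and an invertible covariance $\Sigma$.
3. We have $m^*<\infty$ and $W\ne0$, and the map $\mathbf Y\mapsto\mathbf Y-W\mathbf YR^*$ is invertible.

For Gaussian curves of bounded variation, the moment condition follows from $\|S(X)\|_{\ell^2}\le\exp(1+\|X\|_{TV})$ and Fernique's theorem.

### 3.2 Estimation

Let $\widehat L(m)$ be the minimum of
$$\frac1n\sum_{i=1}^n\|Y_i-(W\mathbf Y)_iR-\mu-S^m(X_i)\beta\|^2$$
over $\mu$, $\|\beta\|\le\alpha$ and $R\in[-1,1]^{Q\times Q}$. Let $L(m)$ be the minimum of its expectation. For $K_{\rm pen}>0$ and $0<\kappa<1/2$, the estimator of Frévent and Dabo (2024) is
$$\widehat m=\min\ \operatorname*{argmin}_{m\ge1}\Big\{\widehat L(m)+K_{\rm pen}n^{-\kappa}\sqrt{s_P(m)}\Big\}.$$

To describe its limit, let $\iota$ be a site of the network drawn uniformly and independently, and set
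$$\Lambda(R)=\mathbb E\operatorname{Tr}\operatorname{Var}\big(Y_\iota-(W\mathbf Y)_\iota R\mid X_\iota\big).$$
Given the curves, $\mathbf Y$ has an invertible covariance. Since $W\neq0$, the quadratic function $\Lambda$ is strictly convex. Let $R^\circ$ be its minimizer on $[-1,1]^{Q\times Q}$, and define
$$g(x)=\mathbb E[Y_\iota-(W\mathbf Y)_\iota R^\circ\mid X_\iota=x],\qquad m^\circ=\operatorname{ord}_\alpha(g).$$

### 3.3 Theoretical results

**Theorem 1.** Under $(\mathrm H)$, $L(m)=\inf L$ if and only if $m\ge m^\circ$. Moreover, $\widehat m\to m^\circ$ in probability, whether $m^\circ$ is finite or infinite.

**Theorem 2.** Fix a joint law of the curves satisfying the first assumption of $(\mathrm H)$.

1. If every pair $(X_i,X_j)$ preserves the order, then every model satisfying $(\mathrm H)$ has $m^\circ\le m^*$ for large $\alpha$. Equality holds if, in addition, $\|W\|_{op}(\|R^*\|_{op}+\|R^\circ-R^*\|_{op})<1$.
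2. Otherwise, some model satisfying $(\mathrm H)$, with $Q=1$, has $m^\circ>m^*$ for all large $\alpha$.

Independent curves fall under the first case. Our main result determines which Gaussian curves do.

**Theorem 3.** Let $X$ and $X'$ be centered, jointly Gaussian, admissible and nondegenerate processes in $\mathbb R^d$. Assume that $(X(1),X'(1))$ has an invertible covariance. The pair preserves the order if and only if one of the following holds.

- **(a)** The three variables $X-\mathbb E[X\mid X(1)]$, $X'-\mathbb E[X'\mid X'(1)]$ and $(X(1),X'(1))$ are independent.
- **(b)** Possibly after replacing $X'$ by its time reversal, both covariances are polynomial of degree at most 2, and there are constant matrices $A$ and $A'$ such that
$$\mathbb E[X'(t)\mid X]=AX(t),\qquad\mathbb E[X(t)\mid X']=A'X'(t),\qquad t\in[0,1].$$

If $X$ has paths of bounded variation, the pair preserves the order if and only if (a) holds.

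Theorems 1 and 2 are proved in Appendix A, and Theorem 3 in Appendix B.

*Remark 1.* For $d=1$, the covariances in (b) are $as+bs^2+cst$ for $s\le t$. When $c\ge0$, this is a Brownian motion run with the clock $at+bt^2$, plus an independent random straight line.

*Remark 2.* Both directions in Definition 3 are needed. Let $X'$ be a Brownian motion and $X(t)=\sqrt2X'(t/2)$. Chen's identity gives $\mathbb E[F(X')\mid X]\in\mathcal V_m(X)$ for all $F\in\mathcal V_m$, although neither (a) nor (b) holds.

## 4 Examples

In this section, $\nu=2$, $Q=1$, each site has the other as its only neighbor with weight 1, and $R^*=r\in(0,1)$. The pair of curves is exchangeable, and we write $\mathsf Pf(X_1)=\mathbb E[f(X_2)\mid X_1]$. The proof of Theorem 2 gives
$$R^\circ\ne r,\qquad g=\frac{(1-rR^\circ)f+(r-R^\circ)\mathsf Pf}{1-r^2}. \tag{3}$$
Hence, if $\mathsf Pf$ has a larger order than $f$, then $\widehat m$ tends to the order of $\mathsf Pf$ for large $\alpha$.

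### 4.1 Separable Gaussian curves

**Theorem 4.** Let $X_1$ be centered, Gaussian, admissible and nondegenerate, with covariance $K$. Let $X_2=\rho X_1+\sqrt{1-\rho^2}Z$, where $Z$ is an independent copy of $X_1$ and $0<|\rho|<1$.

1. For $m\le2$ and $f\in\mathcal V_m$, the order of $\mathsf Pf$ is at most $m$.
2. If $K$ is not polynomial, then $\mathsf Pf$ has infinite order for some $f\in\mathcal V_6$.
3. If $K$ is polynomial of degree at most $D$, with $D\ge2$, then for $f\in\mathcal V_m$ the order of $\mathsf Pf$ is at most
$$m+(D-2)\left\lfloor\frac{m-1}{2}\right\rfloor .$$
If $t\mapsto K(t,t)$ has degree $D$, this bound is attained for every even $m$.

The proof is in Appendix C. As an illustration, take $d=1$ and $f(x)=\int_0^1x(t)^3dt$, which has order 4. With $v(t)=K(t,t)$,
$$\mathsf Pf(x)=\rho^3f(x)+3\rho(1-\rho^2)\int_0^1v(t)x(t)\,dt.$$
By (1) and Lemma 1 below, the last integral has order $\deg v+2$ if $v$ is a polynomial, and infinite order otherwise. The cubic term does not cancel in (3), because $1-rR^\circ\ge|r-R^\circ|>0$. For large $\alpha$ we obtain the following limits.

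| Law of each curve | $v(t)$ | Limit of $\widehat m$ |
|---|---|---|
| Brownian motion | $t$ | 4 |
| Integrated Brownian motion | $t^3/3$ | 5 |
| Fractional Brownian motion, $1/2<H<1$ | $t^{2H}$ | $\infty$ |
| $U-U(0)$, exponential covariance | $2(1-e^{-t})$ | $\infty$ |
| $U-U(0)$, squared exponential covariance | $2(1-e^{-t^2})$ | $\infty$ |

All these laws satisfy $(\mathrm H)$. For $d=1$, a word with $j$ time letters gives an integral $\int_{t_1<\dots<t_j}\prod_{i=0}^j\Delta_i^{k_i}/k_i!$, where $\Delta_0,\dots,\Delta_j$ are the increments of $X$ along $0,t_1,\dots,t_j,1$. This gives admissibility and the bound $\|S(X)\|_{\ell^2}\le\sum_j\int\exp(\sum_i|\Delta_i|)$. Since $\mathbb E|X(t)-X(s)|^2\le C|t-s|$, each sum $\sum_i\pm\Delta_i$ has variance at most $C(j+1)$. The $j$th term therefore has $L^4$ norm at most $C_1^{j+1}/j!$.

### 4.2 Bounded curves

Let $X_i(t)=t\xi_i$, where $(\xi_1,\xi_2)$ is uniform on $\{(0,0),(1,1),(1,2),(2,1),(2,2)\}$. Take $f(x)=x(1)$, $\alpha>1$ and errors $\pm\delta$ with equal probabilities. Choose $\delta>0$ small enough that the minimal risk without covariates exceeds $\delta^2$.

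The function $\mathbb E[\xi_2\mid\xi_1]$ equals $0,\frac32,\frac32$ at $0,1,2$, so it is not affine. Thus $m^*=1<m^\circ$ and $\mathbb P(\widehat m=m^*)\to0$.

This example satisfies the boundedness hypotheses of Theorem 2 of Frévent and Dabo (2024), whose bound would give $\mathbb P(\widehat m=m^*)\to1$. That theorem therefore needs additional assumptions. Its proof uses $L(m)=\operatorname{Tr}\Sigma$ for $m\ge m^*$, which fails here.

## 5 Discussion

The order selected in the MPenSSAR model reflects both the effect of a curve on its own site and the dependence between curves. For nondegenerate centered Gaussian curves of bounded variation, any dependence beyond the endpoints leads to overestimation in some model. Changing $K_{\rm pen}$ or $\kappa$ does not help, since the limit in Theorem 1 depends on neither.

The additional coefficients do lower the least squares risk. The difficulty lies in reading $\widehat m$ as the order of $f$. By formula (4) below, $g=f$ when $R^\circ=R^*$. This suggests estimating $R^*$ by instruments or quasi-likelihood before selecting the order.

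The independent copies of the network are used only in Theorem 1, to obtain a fixed population risk and root-$n$ convergence of the empirical covariance. Theorems 3 and 4 do not depend on the sampling scheme. We leave open the classification of non-Gaussian pairs, and of pairs that preserve the order in one direction only.

## Appendix A. Proofs of Theorems 1 and 2

### Proof of Theorem 1

***Step 1: The population risk.*** We always have $L(m)\ge\Lambda(R^\circ)$, with equality for $m\ge m^\circ$.

Conversely, suppose that $L(m)=\inf L$. Let $(\mu,\beta,R)$ attain $L(m)$, and let $e$ be its residual at site $\iota$. Padded with zeros, this triple also attains $L(m')$ for each $m'>m$. The Lagrange condition at order $m'$ reads $\mathbb E[S^w(X_\iota)e]=\lambda\beta_w$ for some $\lambda\ge0$. The right side vanishes for words of length $m'$, and these words span $\mathcal V_{m'}$. Hence $e$ is orthogonal to every $\mathcal V_{m'}(X_\iota)$.

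These spaces contain all polynomials in the variables $\int t^kX_\iota(t)dt$. Those variables generate $\sigma(X_\iota)$ and are Gaussian or bounded, so the polynomials are dense in $L^2(\sigma(X_\iota))$. Therefore $\mathbb E[e\mid X_\iota]=0$.

It follows that the gradient of the risk in $R$, namely $-2\mathbb E[(W\mathbf Y)_\iota^\top e]$, equals $\nabla\Lambda(R)$. The first-order condition on the cube gives $R=R^\circ$. Thus $g=\mu+S^m\beta$ and $m\ge m^\circ$.

***Step 2: The empirical risk.*** Let $C$ be the covariance operator of $(Y_\iota,(W\mathbf Y)_\iota,S(X_\iota))$ in $\mathbb R^{2Q}\times\ell^2$, and let $\widehat C$ be its empirical version. This vector has a finite fourth moment and the networks are independent. Hence $\|\widehat C-C\|=O_{\mathbb P}(n^{-1/2})$ in Hilbert–Schmidt norm.

After minimization in $\mu$, the two risks are $\operatorname{Tr}(\theta^\top\widehat C\theta)$ and $\operatorname{Tr}(\theta^\top C\theta)$, where $\theta$ stacks $I$, $-R$ and $-\beta$. Since $\|\theta\|^2\le Q+Q^2+\alpha^2$,
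$$\sup_m|\widehat L(m)-L(m)|=O_{\mathbb P}(n^{-1/2}).$$

***Step 3: Conclusion.*** For fixed $m<m^\circ$, some $m'$ satisfies $L(m')<L(m)$, so $\mathbb P(\widehat m=m)\to0$. If $m^\circ<\infty$, every $m>m^\circ$ has the same risk as $m^\circ$ and a penalty larger by at least $cn^{-\kappa}$, with $c>0$ independent of $m$. Since $\kappa<1/2$, we get $\mathbb P(\widehat m>m^\circ)\to0$. ∎

### Proof of Theorem 2

Solving (2) gives $(W\mathbf Y)_i=\sum_j(f(X_j)+\varepsilon_j)G_{ij}$ for deterministic $Q\times Q$ matrices $G_{ij}$. Let $\mathsf P_{ij}f(x)=\mathbb E[f(X_j)\mid X_i=x]$. As the curves have a common law,
$$g=f+\mathsf Bf,\qquad\mathsf B\phi=\frac1\nu\sum_{i,j}(\mathsf P_{ij}\phi)\,G_{ij}(R^*-R^\circ). \tag{4}$$

If all pairs preserve the order, $\mathsf B$ maps each $\mathcal V_m(X_1)^Q$ into itself, so $m^\circ\le m^*$ for large $\alpha$. Under the additional condition, the Neumann series gives, on $L^2$,
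$$\|\mathsf B\|\le\frac{\|W\|_{op}\|R^\circ-R^*\|_{op}}{1-\|W\|_{op}\|R^*\|_{op}}<1.$$
Then $I+\mathsf B$ is injective and maps each of these finite-dimensional spaces onto itself. Hence $f$ and $g$ have the same order.

Now suppose that $f\in\mathcal V_m$ and that $\mathsf P_{ij}f$ has order larger than $m$. Take $R^*=r\in(0,1)$, $W_{ij}=1$, $W_{ji}=b\in\{\frac12,1\}$, and all other weights zero. Then
$$g=f+\frac{r-R^\circ}{\nu(1-r^2b)}\big(\mathsf P_{ij}f+b\,\mathsf P_{ji}f+2rbf\big).$$
Moreover,
$$\frac{d\Lambda}{dR}(r)=-2\mathbb E[\varepsilon_\iota(W\mathbf Y)_\iota]=-\frac{4rb\Sigma}{\nu(1-r^2b)}\neq0,$$
so $R^\circ\ne r$. If $g$ had order at most $m$ for both values of $b$, so would $\mathsf P_{ij}f$. One of the two models therefore has $m^\circ>m\ge m^*$ for large $\alpha$. ∎

## Appendix B. Proof of Theorem 3

Throughout this appendix, $X$ and $X'$ are centered, jointly Gaussian, admissible and nondegenerate.

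Let $\mathcal L=L^2([0,1],\mathbb R^d)$, with scalar product $\langle\cdot,\cdot\rangle$ and adjoints denoted by $\dagger$. Matrices act pointwise on $\mathcal L$. We write $\mathcal L(E)$ for the functions with values in a subspace $E\subset\mathbb R^d$, and $\Pi_k$ for the $\mathbb R^d$-valued polynomials of degree at most $k$. The orthonormal Legendre polynomials on $[0,1]$ are $\ell_0,\ell_1,\dots$

For $h\in\mathcal H$, let $\xi_h$ be the element of the Gaussian space of $X$ such that $\mathbb E[\xi_hX(t)]=h(t)$, and set $\Theta h(t)=\mathbb E[\xi_hX'(t)]$. Let $\mathbb E_h$ be the expectation under the density $\exp(\xi_h-\frac12\mathbb E\xi_h^2)$. By the Cameron–Martin formula, this density shifts $(X,X')$ by $(h,\Theta h)$.

**Lemma 1.** Let $F$ be a homogeneous polynomial functional of degree $k$, continuous for the uniform norm. Suppose that $\mathbb E[F(X')\mid X]=\sum_jG_j(X)$ with $G_j\in\mathcal V_{m,j}$. Then $G_j=0$ for $j>k$, and $G_k(h)=F(\Theta h)$ for $h\in\mathcal H\cap\mathcal A$. In particular, $G(X)=0$ implies $G=0$ for $G\in\mathcal V_m$.

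*Proof.* For $h\in\mathcal H\cap\mathcal A$,
$$\mathbb E_{\lambda h}G_j(X)=\lim_N\mathbb E\,G_j(X^{[N]}+\lambda h^{[N]}).$$
This is a polynomial in $\lambda$ of degree at most $j$, whose coefficient of $\lambda^j$ is $\lim_NG_j(h^{[N]})=G_j(h)$. The sum over $j$ equals $\mathbb EF(X'+\lambda\Theta h)$, which has degree at most $k$ and coefficient $F(\Theta h)$ at $\lambda^k$.

We compare coefficients from the highest degree down. At each stage, a functional $G_j$ that vanishes on $\mathcal H\cap\mathcal A$ vanishes on $\mathcal A$, by density. The last claim is the case $F=0$. ∎

**Lemma 2.** Every $G\in\mathcal V_{j+3,2}$ can be written as
$$\begin{aligned}G(x)={}&\int x^\top J(t)\,dx+\int x^\top B(t)x\,dt+\iint_{s<t}x(s)^\top H(s,t)x(t)\,ds\,dt\\&+x(1)^\top\!\int C(t)x\,dt+x(1)^\top C_0x(1).\end{aligned}\tag{5}$$
The coefficients are matrix polynomials, $J$ is antisymmetric, $B$ and $C$ have degree at most $j$, and $H$ has degree at most $j-1$. If $G\ge0$, then $J=0$.

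*Proof.* By (1), $G(x)=\iint_{s<t}dx(s)^\top p(s,t)\,dx(t)$ with $\deg p\le j+1$. Integration by parts gives (5), with $H=\partial_s\partial_tp$ and with $J(t)$ the antisymmetric part of $p(t,t)$.

Take $x(t)=\chi(t)(u\cos\omega t+v\sin\omega t)$, where $\chi$ is smooth and compactly supported in $(0,1)$. The first term of (5) equals $\omega\int\chi^2u^\top Jv\,dt$, and the other terms are bounded in $\omega$. If $G\ge0$, letting $\omega\to\pm\infty$ gives $J=0$. ∎

**Proposition 1.** If $(X,X')$ preserves the order, then either (a) holds or, possibly after reversing $X'$, we have $\mathbb E[X'\mid X]=AX$ and $\mathbb E[X\mid X']=A'X'$ for nonzero matrices $A$ and $A'$.

*Proof.* A prime marks the object obtained by exchanging $X$ and $X'$.

***Step 1: The regression is given by a bounded operator.*** By (1), $\mathcal V_{k+2,1}$ consists of the functionals $\langle q,x\rangle+b^\top x(1)$ with $q\in\Pi_k$. Lemma 1 and centering show that $\mathbb E[X'(1)\mid X]$ is linear in $X(1)$. They also show that, for $q\in\Pi_k$,
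$$\mathbb E[\langle q,X'\rangle\mid X]=\langle\tilde q,X\rangle+b_q^\top X(1),\qquad\langle q,\Theta h\rangle=\langle\tilde q,h\rangle+b_q^\top h(1),\tag{6}$$
with $\tilde q\in\Pi_k$.

Let $M$ be positive semidefinite and $j\in\{0,1\}$. The functional $\langle x,t^jMx\rangle$ belongs to $\mathcal V_{j+3,2}$. By Lemma 1, $h\mapsto\langle\Theta h,t^jM\Theta h\rangle$ agrees on $\mathcal H\cap\mathcal A$ with an element of $\mathcal V_{j+3,2}$. This element is nonnegative by density, so it has the form (5) with $J=0$. In particular,
$$\|\Theta h\|_{\mathcal L}^2\le c\big(\|h\|_{\mathcal L}^2+|h(1)|^2\big).$$

The pairs $(h,h(1))$ are dense in $\mathcal L\times\mathbb R^d$. Hence $\Theta h=Th+\Phi h(1)$, with $T$ bounded on $\mathcal L$ and $\Phi$ a square-integrable matrix function. The preceding identities extend to all $(x,z)\in\mathcal L\times\mathbb R^d$ in place of $(h,h(1))$. From (6), we obtain $T^\dagger q=\tilde q$ and
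$$\mathbb E[X'\mid X]=TX+\Phi X(1).\tag{7}$$

Separating the terms in $x$ and $z$, and using linearity in $M$, we get the following for every symmetric matrix $M$.

- **(P1)** $T^\dagger\Pi_k\subset\Pi_k$ for all $k$.
- **(P2)** $T^\dagger MT$ is a constant symmetric matrix $\Psi(M)$.
- **(P3)** $T^\dagger M\Phi z$ is a constant function for each $z\in\mathbb R^d$.
- **(P4)** For each $u\in\mathbb R^d$, there are reals $a,b,c$ such that, for all scalar $\phi\in L^2$,
$$\langle T(\phi u),tMT(\phi u)\rangle=\int(a+bt)\phi^2\,dt+c\Big(\int\phi\,dt\Big)^2.$$

***Step 2: The eigenvectors of $U=T'T$ span a dense subspace.*** This step adapts the usual diagonalization of a Lancaster pair (Diaconis et al., 2008).

Let $\bar X=X-\mathbb E[X\mid X(1)]$, with covariance operator $\Gamma$ on $\mathcal L$. If $\Gamma q=0$, then $\langle q,X\rangle=b^\top X(1)$ for some $b$. The same relation holds on $\mathcal H$, hence on $\mathcal A$, which forces $q=0$. Thus $\Gamma$ is injective and has dense range.

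Since $\mathbb E[X'(1)\mid X]$ is linear in $X(1)$, the process $\bar X$ is uncorrelated with $X'(1)$. By (7), $\mathbb E[\langle q,\bar X\rangle\bar X']=T\Gamma q$. Exchanging the two curves yields
$$T\Gamma=\Gamma'T'^\dagger,\qquad U\Gamma=T'\Gamma'T'^\dagger=\Gamma U^\dagger.$$

So $U^\dagger$ is symmetric and nonnegative for the scalar product $\langle\cdot,\Gamma\cdot\rangle$. By (P1), it preserves $\Pi_k$, which therefore has a basis of vectors $q$ with $U^\dagger q=\lambda q$ and $\lambda\ge0$. The vectors $\Gamma q$ satisfy $U\Gamma q=\lambda\Gamma q$, and they span a dense subspace as $k$ varies. If $\lambda=0$, then $\langle T'^\dagger q,\Gamma'T'^\dagger q\rangle=0$, and hence $T\Gamma q=0$.

***Step 3: The operator $T$ is invertible between two spaces $\mathcal L(E)$ and $\mathcal L(E')$.*** By (P2), $U^\dagger MU=\Psi(\Psi'(M))$. If $Ux=\lambda x$ with $x\ne0$, the nonzero linear form $M\mapsto\langle x,Mx\rangle$ is an eigenvector of the dual of $\Psi\circ\Psi'$, with eigenvalue $\lambda^2$. This map acts on a finite-dimensional space, so $U$ has finitely many eigenvalues.

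By Step 2, $U$ is therefore annihilated by a polynomial with simple nonnegative roots. Moreover,
$$T\prod_{\lambda>0}(I-U/\lambda)=0,$$
where the product runs over the positive eigenvalues. This identity and its primed version give
$$\ker U=\ker T,\qquad\mathcal L=\operatorname{ran}T+\ker T'.\tag{8}$$

Let $E$ and $E'$ be the ranges of $\Psi(I)$ and $\Psi'(I)$, and let $\pi'$ be the orthogonal projection onto $E'$. By (P2), $\ker T=\mathcal L(E^\perp)$ and $\ker T'=\mathcal L(E'^\perp)$. Then (8) shows that
$$\widetilde T=\pi'T:\mathcal L(E)\to\mathcal L(E')$$
is bijective. Its adjoint is injective and maps constants to constants, so $\dim E'\le\dim E$. By symmetry, the dimensions are equal.

If they are zero, then $T=T'=0$. By (7), $\bar X$ is uncorrelated with $X'$, and $\bar X'$ with $X$, so (a) holds. From now on, we assume $E\ne\{0\}$.

***Step 4: The operator $\widetilde T$ preserves time or reverses it.*** We have $\widetilde T^\dagger\widetilde T=\Psi(\pi')$, which is positive definite on $E$. Let $\Xi$ be its square root on $E$. Then $O=\widetilde T\Xi^{-1}$ is unitary.

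By (P1) and the equality of dimensions, $O^\dagger$ maps $\Pi_k\cap\mathcal L(E')$ onto $\Pi_k\cap\mathcal L(E)$. Taking successive orthogonal complements gives
$$O(\ell_ku)=\ell_kO_ku,\qquad u\in E,$$
where each $O_k:E\to E'$ is an isometry.

By (P2), $O_k^\top MO_k$ does not depend on $k$, for any symmetric $M$ on $E'$. Thus $O_kO_0^\top$ commutes with all such $M$, and $O_k=\epsilon_kO_0$ with $\epsilon_k=\pm1$. Define $\tau$ on scalar functions by $\tau\ell_k=\epsilon_k\ell_k$.

Apply (P4) with $M=\pi'$ and the vector $\Xi^{-1}u$, where $u\in E$ has norm 1. We get
$$\int t(\tau\phi)^2\,dt=\int(a+bt)\phi^2\,dt+c\Big(\int\phi\,dt\Big)^2.$$
Polarize this identity at $(\ell_k,\ell_{k+1})$. Since $\int t\ell_k\ell_{k+1}\,dt\ne0$, we obtain $\epsilon_k\epsilon_{k+1}=b$ for all $k$. Hence $\epsilon_k\equiv1$ or $\epsilon_k=(-1)^k$. In other words, $\tau$ is the identity or the reflection $\phi(t)\mapsto\phi(1-t)$.

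***Step 5: The remaining components of $T$.*** Let $u\in E$ be nonzero, so that $\pi'T(\phi u)=(\tau\phi)w$ for some nonzero $w\in E'$. For $v\perp E'$, define the operator $\mathsf N\phi=v^\top T((\tau\phi)u)$ on scalar functions.

By (P2) with $M=vw^\top+wv^\top$, the operator $\mathsf N+\mathsf N^\dagger$ is a multiple of the identity. By (P1), $\mathsf N^\dagger$ is triangular in the Legendre basis. Its off-diagonal entries must then vanish, and $\mathsf N$ is a multiple of the identity. Consequently $T=A\tau$ for a matrix $A\ne0$, with $\tau$ acting on each coordinate. Likewise, $T'=A'\tau'$ with $A'\ne0$.

If $\tau\ne\tau'$, then $U$ acts as $A'A$ on $\ell_0\mathbb R^d$ and as $-A'A$ on $\ell_1\mathbb R^d$. Both matrices are diagonalizable with nonnegative eigenvalues by Step 3, so $A'A=0$ and $U=0$. This contradicts (8). Hence $\tau=\tau'$.

***Step 6: The endpoint term.*** By (P3), $A^\top M\Phi(t)$ is almost everywhere constant for every symmetric $M$. If $Au\ne0$, the vectors $MAu$ fill $\mathbb R^d$, so $\Phi$ is constant. By continuity, (7) then holds at every time. Evaluating it at $t=0$ gives
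$$\mathbb E[X'(t)\mid X]=A\big[(\tau X)(t)-(\tau X)(0)\big].$$
The right side is $AX(t)$ or $A\overleftarrow X(t)$. The same holds with the curves exchanged and the same $\tau$. In the second case, reversing $X'$ gives the stated form. ∎

**Proposition 2.** Suppose that $X'=AX+Z$, with $A\ne0$ and $Z$ independent of $X$. Let $D\ge2$. If $\mathbb E[F(X')\mid X]\in\mathcal V_{D+4}(X)$ for all $F\in\mathcal V_6$, then the covariance $K_Z$ of $Z$ is polynomial of degree at most $D$.

*Proof.* For symmetric matrices $M_1$ and $M_2$, the functional
$$F(x)=\iint_{s<t}\big(x(s)^\top M_1x(s)\big)\big(x(t)^\top M_2x(t)\big)\,ds\,dt$$
belongs to $\mathcal V_6$. Expanding in $Z$ gives $\mathbb E[F(X')\mid X]=F(AX)+\mathcal Q(X)+\text{constant}$, where
$$\mathcal Q(x)=4\iint_{s<t}x(s)^\top A^\top M_1K_Z(s,t)M_2Ax(t)\,ds\,dt+\int x^\top B_1(t)x\,dt$$
and $B_1$ is continuous. Thus $\mathcal Q(X)\in\mathcal V_{D+4}(X)$. Lemma 1, applied to the pair $(X,X)$, shows that $\mathcal Q\in\mathcal V_{D+4,2}$.

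Polarize $\mathcal Q$ and its representation (5) at smooth paths supported in $(0,c)$ and $(c,1)$, for arbitrary $c\in(0,1)$. Only the double integrals remain. Hence $4A^\top M_1K_ZM_2A=H$ on $\{s<t\}$, and $\deg H\le D$. If $Au\ne0$, the vectors $M_1Au$ and $M_2Au$ are arbitrary, which proves the claim. ∎

The converse uses Wick's formula along linear interpolations, as in Baudoin and Coutin (2007) and Cass and Ferrucci (2024).

**Lemma 3.** Suppose that the covariance $K$ of $X$ is polynomial of degree at most $D$, with $D\ge2$. For $F\in\mathcal V_{m,k}$ and Lipschitz $h\in\mathcal A$,
$$\mathsf E_XF(h):=\lim_N\mathbb EF(X^{[N]}+h^{[N]})=F(h)+\sum_{1\le j\le k/2}F_j(h),$$
where $F_j\in\mathcal V_{m+j(D-2),\,k-2j}$.

*Proof.* We may take $F=S^w$, with $w$ of length $m$ and with $k$ nonzero letters. We have $\operatorname{Var}(X(s+\delta)-X(s))=\delta\sigma(s)+O(\delta^2)$ uniformly in $s$, for a matrix polynomial $\sigma$ of degree at most $D-1$. Let $s_N$ be the left end of the grid cell containing $s$. For $s<t$,
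$$\mathbb E\big[\dot X^{[N]}(s)\dot X^{[N]}(t)^\top\big]=c_N(s,t)+2^N\sigma(s_N)\mathbf 1_{\{s_N=t_N\}}.$$
Here $c_N$ is uniformly bounded and converges pointwise to $\partial_s\partial_tK$, which has degree at most $D-2$.

By Wick's formula, $\mathbb EF(X^{[N]}+h^{[N]})$ is a finite sum of integrals of products over $t_1<\dots<t_m$. In each product, $2j$ nonzero letters are paired, and the others contribute entries of $\dot h^{[N]}$. The term with $j=0$ tends to $F(h)$. Call a pair *regular* if it contributes $c_N$, and *singular* if it contributes the second term.

A product with $r$ singular pairs is $O(2^{Nr})$, and it vanishes unless each singular pair shares a cell. The region where the $m$ variables occupy fewer than $m-r$ cells has volume $O(2^{-N(r+1)})$ and is negligible. We may therefore assume that each singular pair is alone in its cell, which requires its two letters to be adjacent.

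The integral of such a pair over its cell is $\frac122^{-N}\sigma(s_N)$, so the pair acts as a single variable with weight $\sigma(s_N)/2$. Since $\dot h^{[N]}\to\dot h$ boundedly and almost everywhere, dominated convergence now gives the limit.

Finally, integrate out the variables that do not carry $\dot h$. Each integration raises the degree of the polynomial kernel by at most 1. A time letter thus contributes at most 1, a regular pair at most $(D-2)+2$, and a singular pair at most $(D-1)+1$. The final kernel has $k-2j$ variables and degree at most $m-k+jD$. We conclude by (1). ∎

**Proposition 3.** Suppose that $\mathbb E[X'\mid X]=AX$ and that both covariances are polynomial of degree at most $D$, with $D\ge2$. For $F\in\mathcal V_{m,k}$, we have $\mathbb E[F(X')\mid X]=G(X)$ for some $G$ in
$$\mathcal W=\sum_{0\le j\le k/2}\mathcal V_{m+j(D-2),\,k-2j}.$$

*Proof.* By Lemma 3, $\mathsf E_X$ and $\mathsf E_{X'}$ preserve $\mathcal W$. The map $\mathsf E_X-I$ lowers the homogeneous degree, so $\mathsf E_X$ is invertible on $\mathcal W$. Set $G=\mathsf E_X^{-1}[(\mathsf E_{X'}F)\circ A]$.

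Let $\xi_h$ be a finite linear combination of values of $X$. Then $h$ is Lipschitz and $\Theta h=Ah$, so
$$\mathbb E_hG(X)=\mathsf E_XG(h)=\mathsf E_{X'}F(Ah)=\mathbb E_hF(X').$$
The variables $e^{\xi_h}$ span a dense subspace of $L^2(\sigma(X))$, which proves the claim. ∎

### End of the proof of Theorem 3

***Necessity.*** Suppose that the pair preserves the order and that (a) fails. Reversal commutes with interpolation and does not change the spaces $\mathcal V_m(X')$. By Proposition 1, we may therefore assume $\mathbb E[X'\mid X]=AX$ and $\mathbb E[X\mid X']=A'X'$, with $A$ and $A'$ nonzero.

Let $K$ and $K'$ be the two covariances. By Proposition 2, $K'-AKA^\top$ and $K-A'K'A'^\top$ are polynomial of degree at most 2. Hence so is
$$K-(A'A)K(A'A)^\top.$$
The eigenvalues of $A'A$ are the squared canonical correlations of $X(1)$ and $X'(1)$, and they lie in $[0,1)$ by assumption. The map $M\mapsto M-(A'A)M(A'A)^\top$ is therefore invertible on $d\times d$ matrices. So $K$ is polynomial of degree at most 2, and then so is $K'$. This is (b).

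***Sufficiency.*** Case (b) follows from Proposition 3 with $D=2$, applied in both directions.

In case (a), $X'=\Phi X(1)+Z$ with $\Phi$ deterministic and $Z$ independent of $X$. For $F\in\mathcal V_m$, the variable $\mathbb E[F(X'^{[N]})\mid X]$ is then a polynomial of degree at most $m$ in $X(1)$. Its $L^2$ limit is also such a polynomial, so it belongs to $\mathcal V_m(X)$. The other direction is symmetric.

***Bounded variation.*** Under (b), the first coordinate $X^1$ has covariance $as+bs^2+cst$ for $s\le t$, because $X(0)=0$. Thus
$$\mathbb E|X^1(t)-X^1(s)|^2=a(t-s)+b(t^2-s^2)+c(t-s)^2.$$
The expected sum of its squared increments over $[0,t]$ tends to $at+bt^2$ as the mesh tends to zero.

If $X$ is continuous with bounded variation, this limit is zero by dominated convergence and Fernique's theorem. Then $a=b=0$ and $X^1(t)=tX^1(1)$, which contradicts nondegeneracy. ∎

## Appendix C. Proof of Theorem 4

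For $f\in\mathcal V_{m,k}$ with $k\le2$, we have $\mathsf Pf=\rho^kf+\text{constant}$, first for the interpolated paths and then in the limit. This proves the first claim.

If $\mathsf Pf$ had finite order for every $f$ in the finite-dimensional space $\mathcal V_6$, these orders would be bounded. Proposition 2 would then show that $(1-\rho^2)K$ is polynomial. This proves the second claim.

In Proposition 3, a nonconstant component has $k-2j\ge1$, so $j\le\lfloor(m-1)/2\rfloor$. This gives the upper bound in the third claim.

For sharpness, write $m=2p+2$ and choose $u$ such that $v(t)=u^\top K(t,t)u$ has degree $D$. The functional $f(x)=\int(u^\top x)^{2p+1}dt$ belongs to $\mathcal V_m$, and
$$\mathsf Pf(x)=\sum_{j=0}^p\binom{2p+1}{2j}(2j-1)!!\,\rho^{2p+1-2j}(1-\rho^2)^j\int_0^1v(t)^j\big(u^\top x(t)\big)^{2p+1-2j}dt.$$
Each term belongs to some $\mathcal V_{m'}$, and this representation is unique by Lemma 1. The order of $\mathsf Pf$ is therefore at least that of its linear component. This component is a nonzero multiple of $\int v^p\,u^\top x\,dt$, whose order is $pD+2=m+(D-2)\lfloor(m-1)/2\rfloor$. ∎
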